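\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}
\title{The minimax gap of the monotone mean-variance problem\\ with nonconvex cone constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The monotone mean-variance (MMV) problem is a game between an investor and nature. It has a value when portfolios lie in a closed convex cone. We ask how far apart its lower and upper values can be when the cone is not convex, as when at most $k$ of $m$ stocks may be held at a time. We consider Brownian markets with bounded random coefficients, a deterministic interest rate, a fixed instantaneous covariance matrix and mean-variance tradeoff at most $B$. For every closed nonconvex cone, we determine up to constant factors the largest ratio of the two values in excess of the riskless payoff. The answer depends on a geometric constant $\lambda\in[0,1)$, which equals $k/m$ in the example if the stocks are uncorrelated. The ratio is unbounded if $\lambda=0$. If $\lambda>0$ and the market is incomplete, or the convex hull of the cone is still a constraint, the largest ratio has order $e^B$. In the remaining case it equals the value of a one-dimensional stopping problem and has a phase transition at $\lambda=2/3$. Its order is $e^B$ below this point, $e^BB^{-1/2}$ at it, and $e^{cB}B^{-\gamma}$ above it, with explicit $c<1$ and $\gamma$.

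\smallskip
\textbf{Key words.} monotone mean-variance, nonconvex cone, cardinality constraint, random coefficients, minimax gap, optimal stopping

\smallskip
\textbf{Mathematics Subject Classification (2020)} 91G10 93E20 60H30 60G40

\section{Introduction}

The monotone mean-variance (MMV) criterion of Maccheroni et al.\ \cite{MMRT} evaluates a payoff by its worst penalized expectation over a family of probability measures. Portfolio selection under this criterion is therefore a zero-sum game. Trybu{\l}a and Zawisza \cite{TZ} construct a saddle point in a factor model. Under convex cone constraints, the game is solved by Shen and Zou \cite{SZ} for deterministic coefficients and by Hu, Shi and Xu \cite{HSX} for random ones, the latter through a backward stochastic differential equation (BSDE). This approach has been extended to insurance jumps by Shi and Xu \cite{SX} and to a more general control system by Chen, Hua and Luo \cite{CHL}. Strub and Li \cite{SL} and Du and Strub \cite{DS} show that the MMV and the classical mean-variance (MV) problems have the same solutions when prices are continuous. \v Cern\'y, Ruf and Schweizer \cite{CRS} solve the unconstrained MMV problem and its dual for independent returns.

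The saddle point and duality results in these works concern convex sets of portfolios, and a footnote in \cite{HSX} warns that duality arguments may fail for nonconvex cones. Such cones are common. The standard example is the cardinality constraint, under which at most $k$ of the $m$ stocks are held; see Gao and Li \cite{GL} for one period. The underlying quadratic control problem needs no convexity (Hu and Zhou \cite{HZ}, Czichowsky and Schweizer \cite{CS}), and the BSDE of \cite{HSX} still makes sense. However, the order of play now matters. We know of no earlier estimate of how much it matters.

This paper determines the worst case. In excess of the riskless payoff, the lower and upper values are proportional to the best squared Sharpe ratios under the cone and under its closed convex hull. Their ratio therefore also measures how much a bound based on pricing measures can overstate what the investor is able to earn. We maximize it over markets with bounded random coefficients, a deterministic interest rate, a fixed instantaneous covariance matrix and mean-variance tradeoff at most $B$. Theorem \ref{main} gives the order of the supremum for every closed nonconvex cone. For an investor who may hold nine of ten uncorrelated stocks, the results read as follows.
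\begin{center}
\begin{tabular}{lc}
\hline
Class of markets & Order of the largest ratio\\
\hline
deterministic coefficients & $e^{B/10}$\\
random coefficients, ten Brownian motions, shorting allowed & $e^{B/2}B^{-1/4}$\\
random coefficients, more Brownian motions or no shorting & $e^{B}$\\
\hline
\end{tabular}
\end{center}
In the setting of the second line, holding any fraction below two thirds of the stocks gives the order $e^B$, as does holding a single stock.

The formula for the lower value is essentially a combination of \cite{HZ} with the equivalence of the MV and MMV problems. We include a short proof because we also need it for subsolutions. The new result is Theorem \ref{main}, and its proof borrows several ideas. The linearization in Lemma \ref{power} is the distortion transformation of Zariphopoulou \cite{Za}; see also Hobson \cite{Ho}, and Frei and Schweizer \cite{FS} for bounds under random correlation. The logarithmic barrier in Lemma \ref{stop} follows Bramson \cite{Br}, and exponents of the same kind occur for branching random walks \cite{HS}.

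Section \ref{fm} defines the game and its gap. Section \ref{heur} explains informally where the different orders come from. The two values are computed in Section \ref{sol} and compared in Section \ref{comp}. Section \ref{concl} lists some remaining questions.

\section{Problem formulation}\label{fm}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. There are $m\le n$ stocks and a bond with a bounded deterministic interest rate $r$. A \emph{market} is a pair of bounded predictable processes, the excess return $\mu$ in $\R^m$ and the volatility $\sigma$ in $\R^{m\times n}$, with
\begin{equation}\label{norm}
\sigma\sigma'=I_m .
\end{equation}
The market price of risk is $\phi=\sigma'\mu$. We call $\int_0^T|\phi_t|^2dt$ the mean-variance tradeoff.

Let $\Gamma\subseteq\R^m$ be a nonempty closed cone, and let $\bar\Gamma$ be its closed convex hull. The set $\Pi$ of admissible portfolios consists of the predictable $\Gamma$-valued processes $\pi$ with $\E\int_0^T|\pi|^2dt<\infty$. Wealth follows
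\[
dX=(rX+\pi'\mu)dt+\pi'\sigma dW,\qquad X_0=x .
\]
Any constant covariance matrix $\sigma\sigma'=\Sigma>0$ reduces to \eqref{norm} on replacing $(\Gamma,\mu,\sigma)$ by $(\Sigma^{1/2}\Gamma,\Sigma^{-1/2}\mu,\Sigma^{-1/2}\sigma)$. We write
\[
h_t=e^{\int_t^Tr_sds},\qquad K_t=\sigma_t'\Gamma,\qquad C_t=\sigma_t'\bar\Gamma .
\]

Let $\mathcal A$ be the set of predictable $\R^n$-valued processes $\eta$ such that $\int_0^T|\eta|^2dt<\infty$ a.s.\ and $\Lambda^\eta=\mathcal E(\int\eta'dW)$ is a square integrable martingale. For a fixed $\theta>0$, the payoff of the MMV game is
\[
J(\pi,\eta)=\E\Big[\Lambda_T^\eta\Big(X_T^\pi+\frac1{2\theta}(\Lambda_T^\eta-1)\Big)\Big].
\]
Its lower and upper values are
\[
\underline v=\sup_{\pi\in\Pi}\inf_{\eta\in\mathcal A}J(\pi,\eta),\qquad
\overline v=\inf_{\eta\in\mathcal A}\sup_{\pi\in\Pi}J(\pi,\eta).
\]
Clearly $xh_0\le\underline v\le\overline v$. For $B>0$, we study the \emph{minimax gap}
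\begin{equation}\label{gap}
\G(B)=\sup\Big\{\frac{\overline v-xh_0}{\underline v-xh_0}\;\Big|\;\text{markets with }\int_0^T|\phi|^2dt\le B\text{ a.s. and }\overline v>xh_0\Big\}.
\end{equation}
Here $\Gamma$ and $n$ are fixed, and a zero denominator gives $+\infty$.

For a closed cone $K$, put
\[
\rho_K(z)=\max\{u'z\mid u\in K,\ |u|\le1\}.
\]
This function is nonnegative, positively homogeneous and $1$-Lipschitz. Minimizing along each ray shows that every nearest point $\xi$ to $z$ in $K$ satisfies
\begin{equation}\label{near}
\xi'z=|\xi|^2=\rho_K(z)^2 .
\end{equation}
If $K$ is convex, then $\xi=\Proj_K(z)$ is unique, and $u'(z-\xi)\le0$ for all $u\in K$.

For nonconvex $\Gamma$, define
\[
\lambda=\inf\big\{\rho_\Gamma(z)^2/\rho_{\bar\Gamma}(z)^2\;\big|\;\rho_{\bar\Gamma}(z)>0\big\}.
\]
Taking a unit vector $z\in\bar\Gamma\setminus\Gamma$ shows that $\lambda<1$. By \eqref{norm} we have $\rho_{K_t}(z)=\rho_\Gamma(\sigma_tz)$, and similarly for $C_t$. Hence
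\begin{equation}\label{lam}
\rho_{K_t}(z)^2\ge\lambda\rho_{C_t}(z)^2,\qquad z\in\R^n .
\end{equation}
If $\bar\Gamma=\R^m$, then $\rho_\Gamma$ vanishes only at $0$, so $\lambda=\min_{|z|=1}\rho_\Gamma(z)^2>0$.

\begin{remark}\label{sparse}
Let $1\le k<m$, and let $\Gamma$ consist of the vectors of $\R^m$, or of $\R^m_+$, with at most $k$ nonzero entries. Then $\rho_\Gamma(z)^2$ is the sum of the $k$ largest of the numbers $z_i^2$, or $(z_i^+)^2$, respectively. In both cases $\lambda=k/m$, and the infimum is attained at $(1,\dots,1)'\in\bar\Gamma$.
\end{remark}

We write $f\lesssim g$ if $f$ is at most $g$ times a constant depending only on $\Gamma$ and $n$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

\section{The size of the gap: a heuristic derivation}\label{heur}

The discussion in this section is only motivation. In logarithmic variables, the BSDE of \cite{HSX} is
\begin{equation}\label{U}
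dU=-\Big[\rho_{K}(\phi-V)^2-\frac12|V|^2\Big]dt+V'dW,\qquad U_T=0 ,
\end{equation}
the unknowns of \cite{HSX} being $(e^U,e^UV)$. The lower value will be given by \eqref{U}, and the upper value by the same equation with $C$ in place of $K$.

Suppose that $\phi=0$ up to time $T/2$ and that $U_{T/2}=B1_A$ for some event $A$. If $\rho_K(-V)^2=\ell|V|^2$ with a constant $\ell$, then $e^{(2\ell-1)U}$ is a martingale on $[0,T/2]$. So $e^{U_0}$ has order $e^B$ when $\ell>1/2$, and stays bounded when $\ell<1/2$. If $C\ne\R^n$, part of the news about $A$ can be made unhedgeable. One may then hope to place $K$ below this threshold and $C$ above it.

If $C=\R^n$, all news can be hedged within $C$. The upper value is then governed by the second moment of the pricing density, and the worst lower value by its moment of order $2\lambda$. The logarithm of the density follows a line of slope $v$ with probability about $e^{-(v+1/2)^2B/2}$. The contribution of such paths to the second moment is largest at $v=3/2$. Their contribution to the moment of order $2\lambda$ stays bounded if $2\lambda v\le(v+1/2)^2/2$. The slope $3/2$ satisfies this condition exactly when $\lambda\le2/3$.

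\section{Solution of the max-min and min-max problems}\label{sol}

A solution of \eqref{U} is a pair with $U$ bounded and $\E\int_0^T|V|^2dt<\infty$. A scalar BSDE with bounded terminal value has such a solution if its driver is continuous and bounded in absolute value by a constant times $1+|V|^2$ \cite[Theorem 2.3]{Ko}. This applies to \eqref{U}, both for $K$ and for $C$.

For $\pi\in\Pi$, put $u=h\sigma'\pi\in K$, so that $d(hX)=u'(\phi\,dt+dW)$. For $\eta\in\mathcal A$, both $u$ and $\Lambda^\eta\eta$ are square integrable. Hence
\begin{equation}\label{J}
J(\pi,\eta)=xh_0+\E\int_0^T\Lambda^\eta u'(\phi+\eta)\,dt+\frac{\E[(\Lambda^\eta_T)^2]-1}{2\theta}.
\end{equation}
By the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{MV}
J(\pi,\eta)=\E X_T^\pi+\mathrm{Cov}(\Lambda_T^\eta,X_T^\pi)+\frac{\Var(\Lambda_T^\eta)}{2\theta}\ge\E X_T^\pi-\frac\theta2\Var(X_T^\pi).
\end{equation}

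\begin{lemma}[Verification]\label{ver}
Let $U$ be a bounded It\^o process with $dU=-g\,dt+V'dW$ and $U_T=0$. Suppose that $g\le\rho_K(\phi-V)^2-\frac12|V|^2$. Then
\[
\underline v\ge\sup_{\pi\in\Pi}\Big[\E X_T^\pi-\frac\theta2\Var(X_T^\pi)\Big]\ge xh_0+\frac{e^{U_0}-1}{2\theta}.
\]
If $g=\rho_K(\phi-V)^2-\frac12|V|^2$, then both inequalities are equalities.
\end{lemma}
\pf
\textbf{Step 1:} The inequalities. The first one is \eqref{MV}. For the second, use measurable selection to choose a predictable nearest point $\xi$ to $\phi-V$ in $K$. Let $dS=-S\xi'(\phi\,dt+dW)$ with $S_0=1$. By \eqref{near}, the drift of $S^2e^{-U}$ is
\[
S^2e^{-U}\Big[|\xi|^2-2\xi'(\phi-V)+g+\frac12|V|^2\Big]\le0 .
\]
So $S^2e^{-U}$ is a nonnegative supermartingale. Thus $\E S_T^2\le e^{-U_0}$, and $\E S_\iota^2$ is bounded over stopping times $\iota\le T$. Along a localizing sequence,
\[
\E\int_0^\iota|S\xi|^2dt=\E S_\iota^2-1+2\E\int_0^\iota S^2\xi'\phi\,dt
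\le\E S_\iota^2+\frac12\E\int_0^\iota|S\xi|^2dt+2\E\int_0^TS^2|\phi|^2dt .
\]
Hence $S\xi$ is square integrable. With $a=e^{U_0}/\theta$, the relation $h\sigma'\pi=aS\xi$ defines $\pi\in\Pi$, and $X_T^\pi=xh_0+a(1-S_T)$. Therefore
\[
\E X_T^\pi-\frac\theta2\Var(X_T^\pi)
=xh_0+a-\frac{\theta a^2}2\E S_T^2+\frac{(\theta a\,\E S_T-1)^2-1}{2\theta}
\ge xh_0+\frac{e^{U_0}-1}{2\theta}.
\]

\textbf{Step 2:} The equalities. Fix $\pi\in\Pi$ and $u=h\sigma'\pi$. Now let $\xi$ be the projection of $\phi-V$ onto the ray $\R_+u$, and put $\eta=-V-\xi$. Then $|\xi|\le\rho_K(\phi-V)$ and $u'(\phi+\eta)\le0$. The drift of $(\Lambda^\eta)^2e^U$ is
\begin{equation}\label{dual}
(\Lambda^\eta)^2e^U\Big[|\eta+V|^2-\frac12|V|^2-g\Big]\le0 .
\end{equation}
So $\Lambda^\eta$ is bounded in $L^2$ over stopping times, which gives $\eta\in\mathcal A$. Moreover, $\E[(\Lambda_T^\eta)^2]\le e^{U_0}$. By \eqref{J}, $J(\pi,\eta)\le xh_0+(e^{U_0}-1)/(2\theta)$.
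\eof

\begin{theorem}\label{values}
Let $(U,V)$ solve \eqref{U}, and let $(\bar U,\bar V)$ solve \eqref{U} with $C$ in place of $K$. Put $Y_0=e^{U_0}$ and $\bar Y_0=e^{\bar U_0}$. Then
\[
\underline v=xh_0+\frac{Y_0-1}{2\theta},\qquad\overline v=xh_0+\frac{\bar Y_0-1}{2\theta}.
\]
These are also the MV values under $\Gamma$ and $\bar\Gamma$, respectively. Moreover, $\bar Y_0$ is the minimum of $\E[(\Lambda_T^\eta)^2]$ over all $\eta\in\mathcal A$ such that
\begin{equation}\label{sep}
u'(\phi_t+\eta_t)\le0\quad\text{for all }u\in C_t,\quad dt\otimes d\PP\text{-a.e.}
\end{equation}
\end{theorem}
\pf
Lemma \ref{ver} gives $\underline v$ and the two MV values.

If \eqref{sep} holds, then \eqref{J} gives $\sup_\pi J(\pi,\eta)=xh_0+(\E[(\Lambda_T^\eta)^2]-1)/(2\theta)$. If it fails, it also fails with $K_t$ in place of $C_t$. Then some $\pi_0$ in a countable dense subset of $\Gamma$ satisfies $\pi_0'\sigma(\phi+\eta)>0$ on a set of positive measure. Holding large multiples of $\pi_0$ on that set gives $\sup_\pi J(\pi,\eta)=\infty$.

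Thus $\Gamma$ and $\bar\Gamma$ have the same upper value. It is at least the lower value for $\bar\Gamma$, which is $xh_0+(\bar Y_0-1)/(2\theta)$. Conversely, $\eta=-\bar V-\Proj_C(\phi-\bar V)$ satisfies \eqref{sep}. The computation \eqref{dual} shows that $\eta\in\mathcal A$ and $\E[(\Lambda_T^\eta)^2]\le\bar Y_0$.
\eof

In particular, $Y_0$ and $\bar Y_0$ may be computed from any solutions, and the ratio in \eqref{gap} is $(\bar Y_0-1)/(Y_0-1)$. Optimizing the MV criterion along rays shows that $Y_0-1$ and $\bar Y_0-1$ are the best squared Sharpe ratios under $\Gamma$ and $\bar\Gamma$.

\section{Comparison of the two values}\label{comp}

From now on, $\Gamma$ is not convex. We first record the deterministic benchmark.

\begin{lemma}\label{det}
If $\lambda=0$, the ratio in \eqref{gap} is unbounded over markets with constant coefficients. If $\lambda>0$ and the coefficients are deterministic, it is at most $(e^B-1)/(e^{\lambda B}-1)$. This bound is attained if $\rho_\Gamma(z)^2=\lambda$ for some unit vector $z\in\bar\Gamma$.
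\end{lemma}
\pf
For deterministic coefficients we may take $V=\bar V=0$. Then $\bar U_0=\int_0^T\rho_C(\phi)^2dt\le B$, and $U_0\ge\lambda\bar U_0$ by \eqref{lam}. The bound follows because $(y-1)/(y^\lambda-1)$ increases in $y>1$.

For $\sigma=(I_m,0)$ and $\mu=\sqrt{B/T}\,z$ with $|z|=1$, the ratio is
\[
\frac{e^{B\rho_{\bar\Gamma}(z)^2}-1}{e^{B\rho_\Gamma(z)^2}-1}\ge\frac{\rho_{\bar\Gamma}(z)^2}{\rho_\Gamma(z)^2}.
\]
This gives the other two claims.
\eof

Let $\beta$ be a one-dimensional Brownian motion and $L_s=e^{\beta_s-s/2}$. For a bounded stopping time $\tau$, put
\[
I_p(\tau)=\E\int_0^\tau L_s^p\,ds .
\]
Let $\mathcal T_B$ be the set of stopping times $\tau\le B$ of the filtration of $\beta$ with $\E\tau>0$.

\begin{theorem}\label{main}
Let $\Gamma$ be a closed nonconvex cone.
\begin{enumerate}
\item[(i)] If $\lambda=0$, then $\G(B)=\infty$ for all $B>0$.
\item[(ii)] If $\lambda>0$, and either $n>m$ or $\bar\Gamma\ne\R^m$, then $\G(B)\asymp e^B$ for $B\ge1$.
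\item[(iii)] If $n=m$ and $\bar\Gamma=\R^m$, then for all $B>0$,
\begin{equation}\label{index}
\G(B)=\frac1\lambda\sup_{\tau\in\mathcal T_B}\frac{I_2(\tau)}{I_{2\lambda}(\tau)}.
\end{equation}
Moreover, for $B\ge1$,
\begin{equation}\label{orders}
\G(B)\asymp
\begin{cases}
e^B,&0<\lambda<2/3,\\
e^BB^{-1/2},&\lambda=2/3,\\
e^{c(\lambda)B}B^{-\gamma(\lambda)},&2/3<\lambda<1,
\end{cases}
\end{equation}
where
\[
c(\lambda)=(1-\lambda)\big(\sqrt{2\lambda}+\sqrt{2\lambda-1}\big)^2\in(0,1),\qquad
\gamma(\lambda)=\frac{3(1-\lambda)}{\sqrt{2\lambda(2\lambda-1)}}.
\]
\end{enumerate}
\end{theorem}

Part (i) is contained in Lemma \ref{det}. Part (ii) follows from Lemma \ref{upper} and from Lemma \ref{news} with $\varepsilon=1/2$. Part (iii) is proved in Lemmas \ref{power}--\ref{stop}.

\subsection{A general upper bound and the proof of part (ii)}

The bound $\bar Y_0\le e^B$ does not control the ratio when $Y_0$ is close to $1$. The next lemma does.

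\begin{lemma}\label{upper}
If $\lambda>0$ and $\int_0^T|\phi|^2dt\le B$, then $\bar Y_0-1\le\frac{22}\lambda e^B\log Y_0$. Hence $\G(B)\le22e^B/\lambda$.
\end{lemma}
\pf
Let $\bar\phi=\Proj_C(\phi)$ and $D=\Lambda^{-\bar\phi}$. Since $\eta=-\bar\phi$ is bounded and satisfies \eqref{sep}, we have $\bar Y_0\le\E D_T^2$. Let $(U,V)$ solve \eqref{U}, and let $g$ be its driver along the solution. Put
\[
a=\frac{11}\lambda,\qquad b_t=2\exp\Big(B-\int_0^t|\bar\phi|^2ds\Big)-1\ge1,\qquad\Theta=1+b(1-e^{-aU}).
\]
Since $db=-(b+1)|\bar\phi|^2dt$, It\^o's formula shows that $D^2\Theta$ has drift
\begin{equation}\label{drift}
D^2e^{-aU}\Big[|\bar\phi|^2-ab\Big(g+\frac a2|V|^2+2\bar\phi'V\Big)\Big].
\end{equation}
By \eqref{lam} and the Lipschitz property,
\[
\lambda|\bar\phi|^2\le\rho_K(\phi)^2\le2\rho_K(\phi-V)^2+2|V|^2 .
\]
Consequently,
\[
g+\frac a2|V|^2+2\bar\phi'V\ge\frac\lambda2|\bar\phi|^2+\frac{a-3}2|V|^2-2|\bar\phi||V|\ge\frac\lambda4|\bar\phi|^2,
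\]
where we used $(a-3)/2\ge4/\lambda$. As $ab\lambda/4\ge1$, the drift \eqref{drift} is nonpositive. The process $\Theta$ is bounded, $\Theta_T=1$, and $\sup_tD_t^2$ is integrable. Hence $\E D_T^2\le\Theta_0\le1+2e^BaU_0$, because $U_0\ge0$.
\eof

\begin{lemma}\label{news}
Suppose that $n>m$ or $\bar\Gamma\ne\R^m$. There is $\delta>0$ such that, for all $B>0$ and $\varepsilon\in(0,1)$, some market with $\sigma=(I_m,0)$ and $\int_0^T|\phi|^2dt\le B$ satisfies
\[
Y_0\le(1-\varepsilon)^{-1/\delta},\qquad\bar Y_0\ge\varepsilon^{1/\delta}e^B .
\]
\end{lemma}
\pf
We construct a signal whose direction depends on the current probability of good news.

\textbf{Step 1:} The directions. The cones $K$ and $C$ are constant, and $C\ne\R^n$. Choose unit vectors $w_0\in C\setminus K$ and $w_1$ with $\rho_C(w_1)=0$. Then $\lambda_0:=\rho_K(w_0)^2<1$. Choose $1/2<y_0<y_1<1$ such that
\[
\lambda_0y_0+\frac{y_1-y_0}{1-y_1}<\frac12 .
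\]
Since $\Gamma$ is not convex, $n\ge2$. So there is a Lipschitz map $w$ from $[0,1]$ to the unit sphere with $w=w_0$ on $[0,y_0]$ and $w=w_1$ on $[y_1,1]$. Put
\[
\alpha(y)=2\rho_K(w(y))^2-1,\qquad\bar\alpha(y)=2\rho_C(w(y))^2-1 .
\]
We have $\int_0^y\bar\alpha\ge2(y\wedge y_0)-y\ge(2y_0-1)y$. We also have
\[
\int_y^1\rho_K(w(z))^2dz\le\lambda_0(y_0-y)^++(y_1-y_0)1_{\{y<y_1\}}\le(1-y)\Big(\lambda_0y_0+\frac{y_1-y_0}{1-y_1}\Big).
\]
Hence there is $\delta>0$ such that, for $y\in[0,1]$,
\begin{equation}\label{al}
\delta y\le\int_0^y\bar\alpha\le y,\qquad\delta(1-y)\le-\int_y^1\alpha\le1-y .
\end{equation}

\textbf{Step 2:} Two differential equations. For $\kappa,\bar\kappa>0$, define
\[
f(y)=\int_0^y\frac{dz}{\kappa-\int_z^1\alpha},\qquad\bar f(y)=\int_0^y\frac{dz}{\bar\kappa+\int_0^z\bar\alpha}.
\]
These functions are increasing and $C^2$ on $[0,1]$, and
\begin{equation}\label{ode}
f_{yy}=-\alpha f_y^2,\qquad\bar f_{yy}=-\bar\alpha\bar f_y^2 .
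\end{equation}
By \eqref{al}, $f(1)$ decreases continuously from $\infty$ to $0$ as $\kappa$ runs through $(0,\infty)$, and likewise for $\bar f(1)$. Choose the constants so that $f(1)=\bar f(1)=B$. The lower bounds in \eqref{al} give
\begin{equation}\label{fb}
f(\varepsilon)\le-\frac1\delta\log(1-\varepsilon),\qquad B-\bar f(\varepsilon)\le-\frac1\delta\log\varepsilon .
\end{equation}

\textbf{Step 3:} The market. Let $\Phi$ be the standard normal distribution function and $z_0=\sqrt{T/2}\,\Phi^{-1}(\varepsilon)$. On $[0,T/2)$, consider
\[
dN_t=w(\chi_t)'dW_t,\qquad N_0=0,\qquad\chi_t=\Phi\Big(\frac{z_0-N_t}{\sqrt{T/2-t}}\Big).
\]
The coefficient is bounded, and it is Lipschitz in $N$ on compact subintervals of time. So there is a strong solution. By L\'evy's theorem, $N$ is a Brownian motion, and it extends to time $T/2$. Thus $\chi$ is a bounded martingale from $\varepsilon$ to $1_A$, where $A=\{N_{T/2}<z_0\}$. Moreover, $d\chi=-\zeta\,w(\chi)'dW$ with $\zeta>0$ square integrable.

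Fix a unit vector $u_0\in K$, and set
\[
\phi_t=\sqrt{2B/T}\;1_A1_{\{t>T/2\}}u_0,\qquad\mu=\sigma\phi .
\]
On $[T/2,T]$, the pair $U_t=2B(1-t/T)1_A$, $V=0$ solves \eqref{U} for both $K$ and $C$. On $[0,T/2)$, put
\[
U=f(\chi),\qquad V=-f_y(\chi)\,\zeta\,w(\chi).
\]
The two pieces agree at $T/2$. On the first interval the driver in \eqref{U} equals $\frac12\alpha(\chi)f_y(\chi)^2\zeta^2$. So \eqref{ode} and It\^o's formula show that $(U,V)$ solves \eqref{U}. The same argument applies to $\bar f$ and $C$. Hence $U_0=f(\varepsilon)$ and $\bar U_0=\bar f(\varepsilon)$, and \eqref{fb} completes the proof.
\eof

\begin{remark}
In this market $\phi_t\in K$ at all times, so the myopic portfolio satisfies the constraint. The whole gap comes from hedging changes in the investment opportunities.
\end{remark}

\subsection{The proof of part (iii)}

In this subsection $n=m$, $\bar\Gamma=\R^m$ and $p=2\lambda\in(0,2)$. Let $D=\Lambda^{-\phi}$. Condition \eqref{sep} forces $\eta=-\phi$, so
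\begin{equation}\label{Ybar}
\bar Y_0-1=\E D_T^2-1=\E\int_0^TD^2|\phi|^2dt .
\end{equation}
Put $\Psi(y)=(1+(p-1)y)^{1/(p-1)}$, with $\Psi(y)=e^y$ if $p=1$. Since $\Psi(0)=1$ and $\Psi_y=\Psi^{2-p}$, we have $\Psi(y)\ge1+y$ for $y\ge0$ in its domain. Also $\Psi(y)=1+y+o(y)$ as $y\to0$.

\begin{lemma}\label{power}
In every market,
\[
Y_0\ge\Psi\Big(\lambda\,\E\int_0^TD^p|\phi|^2dt\Big).
\]
For every bounded predictable $\phi$, equality holds in some market with this market price of risk.
\end{lemma}
\pf
For $p\ne1$, let
\[
U_t=\frac1{p-1}\log\E\big[(D_T/D_t)^p\mid\mathcal F_t\big].
\]
For $p=1$, let $U_t=\E[(D_T/D_t)\log(D_T/D_t)\mid\mathcal F_t]$. This process is bounded because $\phi$ is. It\^o's formula for $D^p$, or for $D\log D$, shows that $e^{U_0}$ is the right-hand side in the lemma.

By martingale representation, $dU=-g\,dt+V'dW$ for some $g$ and $V$. The process $D^pe^{(p-1)U}$, or $D(\log D+U)$ if $p=1$, is a martingale. Its drift is a nonvanishing multiple of $\frac p2|\phi-V|^2-\frac12|V|^2-g$. By \eqref{lam},
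\begin{equation}\label{sub}
g=\lambda|\phi-V|^2-\frac12|V|^2\le\rho_K(\phi-V)^2-\frac12|V|^2 .
\end{equation}
Lemma \ref{ver} now gives the inequality.

The pair $(U,V)$ depends only on $\phi$. Take a unit vector $z_*$ with $\rho_\Gamma(z_*)^2=\lambda$, and put $y=\phi-V-|\phi-V|z_*$. Define $\sigma=I_m-2yy'/|y|^2$, with $\sigma=I_m$ where $y=0$, and let $\mu=\sigma\phi$. Then $\sigma$ is predictable and orthogonal, and $\sigma(\phi-V)=|\phi-V|z_*$. In this market \eqref{sub} is an equality, so the second part of Lemma \ref{ver} applies.
\eof

\begin{lemma}\label{red}
The identity \eqref{index} holds.
\end{lemma}
\pf
Let $M=\sup_{\tau\in\mathcal T_B}I_2(\tau)/I_p(\tau)$.

\textbf{Step 1:} The bound $\G(B)\ge M/\lambda$. Realize $\beta$ on $[0,B]$ as
\[
\beta_s=\sqrt{2B/T}\,\big(W_{1,T/2+sT/(2B)}-W_{1,T/2}\big).
\]
Take $\tau\in\mathcal T_B$ and $A\in\mathcal F_{T/2}$ with $\PP(A)=\varepsilon$. Let
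\[
\phi_t=-\sqrt{2B/T}\;1_A1_{\{T/2<t\le T/2+\tau T/(2B)\}}\,(1,0,\dots,0)'.
\]
The tradeoff is $\tau1_A\le B$, and $A$ is independent of $\beta$. By \eqref{Ybar} and Lemma \ref{power}, there is a market with
\begin{equation}\label{mix}
\bar Y_0=1+\varepsilon I_2(\tau),\qquad Y_0=\Psi\big(\varepsilon\lambda I_p(\tau)\big).
\end{equation}
Letting $\varepsilon\downarrow0$ proves the bound. In particular, $M<\infty$ by Lemma \ref{upper}.

\textbf{Step 2:} The bound $\G(B)\le M/\lambda$. We claim that $I_2(\tau)\le MI_p(\tau)$ for every stopping time $\tau\le B$ of any filtration in which $\beta$ is a Brownian motion. On a finite time grid, backward induction and the Markov property show that $\E\int_0^\tau(L^2-ML^p)ds$ is maximized by a stopping time of $L$. The maximum is therefore $0$. The claim follows by approximating $\tau$ from above.

Now take any market with tradeoff at most $B$. By the Dambis--Dubins--Schwarz theorem, on an enlarged space, $D_t$ equals $L$ at time $\int_0^t|\phi|^2ds$. Moreover, $\tau=\int_0^T|\phi|^2ds$ is a stopping time of the time-changed filtration. So \eqref{Ybar} and Lemma \ref{power} give $\bar Y_0-1=I_2(\tau)$ and $Y_0-1\ge\lambda I_p(\tau)$.
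\eof

The last lemma uses some standard facts; see \cite{RY}. Brownian motion started at $z>0$ and killed at $0$ has transition density
\[
k_t(z,y)=\frac{e^{-(z-y)^2/(2t)}-e^{-(z+y)^2/(2t)}}{\sqrt{2\pi t}},\qquad y>0 .
\]
It satisfies
\begin{equation}\label{kill}
k_t(z,y)\le\frac yt,\qquad\int_0^\infty k_t(z,y)\,dt=2(z\wedge y).
\end{equation}
For fixed $z$, the probability of survival up to time $t\ge1/2$ has order $t^{-1/2}$. On survival, the law of the path has density $z/R_t$ with respect to the law of the Bessel process $R_u=|(z,0,0)'+\mathbf b_u|$, where $\mathbf b$ is a three-dimensional Brownian motion. Finally, $|\mathbf b_u|/u^{1/4}\to\infty$ a.s.\ as $u\to\infty$ \cite{DE}.

\begin{lemma}\label{stop}
The estimates \eqref{orders} hold. For large $B$, the lower bounds are achieved in \eqref{index} by stopping times with $I_p(\tau)\lesssim1$.
\end{lemma}
\pf
Since $\G\ge1$, it suffices to prove the lower bounds for large $B$.

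\textbf{Step 1:} A change of measure. Put
\[
q=\begin{cases}2,&p\le4/3,\\ p+\sqrt{p(p-1)},&p>4/3,\end{cases}\qquad a=q-p,\qquad b=q-2 .
\]
Then $0\le b<a$, and $b>0$ exactly when $p>4/3$. Under the measure $d\tP=e^{q\beta_B-q^2B/2}d\PP$, the process $Z_s=\beta_s-qs$ is a Brownian motion. For real $j$ and an event $F$ known at time $s$,
\begin{equation}\label{tilt}
\E[L_s^j;F]=e^{\psi(j)s}\,\tE[e^{-(q-j)Z_s};F],\qquad\psi(j)=\frac{j(j-1)-(q-j)^2}2 .
\end{equation}
With $c=\psi(2)=1-b^2/2$ and $\nu=-\psi(p)$, we get
\[
I_2(\tau)=\tE\int_0^\tau e^{cs-bZ_s}ds,\qquad I_p(\tau)=\tE\int_0^\tau e^{-\nu s-aZ_s}ds .
\]
If $p\le4/3$, then $c=1$ and $\nu=(4-3p)/2$. If $p>4/3$, then $\nu=0$ and
\[
c=\psi(2)-\psi(p)=(2-p)\Big(q-\frac12\Big)=c(\lambda)\in(0,1),\qquad\gamma:=\frac{3(a-b)}{2a}=\gamma(\lambda).
\]

\textbf{Step 2:} The case $p<4/3$. The upper bound is Lemma \ref{upper}. For the lower bound, stop at time $B$ or when $Z_s=-1-\nu s/(2a)$, whichever comes first. Then $I_p(\tau)\le2e^a/\nu$. A Brownian motion never meets this line with probability $1-e^{-\nu/a}$. Hence $I_2(\tau)\ge(1-e^{-\nu/a})(e^B-1)$.

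\textbf{Step 3:} The upper bounds for $p\ge4/3$. Fix $\tau\in\mathcal T_B$ and write $I=I_p(\tau)$. The function $H(z)=e^{-az}-1+az$ is nonnegative. It satisfies $z^2\lesssim(1+|z|)H(z)$ on $\R$ and $e^{-az}\lesssim H(z)$ for $z\le-1$. Since $\nu=0$, It\^o's formula gives
\begin{equation}\label{H}
\tE H(Z_\iota)\le\frac{a^2}2I\quad\text{for all stopping times }\iota\le\tau .
\end{equation}
For $t\ge1/2$, let $\iota$ be the minimum of $\tau$ and the first time that $|Z|=\sqrt t$. Then $\tau\wedge t\le\iota+Z_\iota^2$. So $\tE[\tau\wedge t]\le2\tE Z_\iota^2\lesssim\sqrt t\,I$ by \eqref{H}. We obtain
\begin{equation}\label{weak}
\tE[\tau\wedge1]\lesssim I,\qquad\tP(\tau>t)\lesssim It^{-1/2}\quad(t\ge1/2).
\end{equation}
This is a variant of Burkholder's weak type inequality \cite{Bu}.

Since $e^{-bz}\le1+e^{-az}$, the interval $[0,1]$ contributes $\lesssim I$ to $I_2(\tau)$. If $p=4/3$, the interval $[1,B]$ contributes $\lesssim I\int_1^Be^tt^{-1/2}dt\lesssim Ie^BB^{-1/2}$, as required.

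Let $p>4/3$ and $1\le t\le B$, and put $\ell=1+\frac3{2a}\log t$. We split $\tE[e^{-bZ_t};\tau>t]$ into three parts.
\begin{itemize}
\item On $\{Z_t\le-\ell\}$, we have $e^{-bZ_t}\lesssim e^{-(a-b)\ell}H(Z_{\tau\wedge t})$. By \eqref{H}, this part is $\lesssim Ie^{-(a-b)\ell}$.
\item On $\{Z_t>-\ell,\ \min_{s\le t}Z_s\le-\ell\}$, we have $e^{-bZ_t}\le e^{b\ell}$. By \eqref{H}, $Z$ hits $-\ell$ before $\tau$ with probability $\lesssim I/H(-\ell)$. So this part is also $\lesssim Ie^{-(a-b)\ell}$.
\item On $\{\min_{s\le t}Z_s>-\ell\}$, use the Markov property at time $t/2$. By \eqref{kill} and \eqref{weak}, this part is at most
\[
\tP(\tau>t/2)\int_0^\infty e^{-b(y-\ell)}\frac{2y}t\,dy\lesssim It^{-3/2}e^{b\ell}.
\]
\end{itemize}
As $e^{a\ell}\asymp t^{3/2}$, each part is $\lesssim It^{-\gamma}$. Therefore
\[
I_2(\tau)\lesssim I\Big(1+\int_1^Be^{ct}t^{-\gamma}dt\Big)\lesssim Ie^{cB}B^{-\gamma}.
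\]

\textbf{Step 4:} The lower bound for $p=4/3$. Stop at time $B$ or when $Z=-1$. By \eqref{kill}, $I_p(\tau)\le2\int_0^\infty e^{-a(y-1)}dy$. On the other hand, $I_2(\tau)\ge(e^B-1)\tP(\tau=B)\gtrsim e^BB^{-1/2}$.

\textbf{Step 5:} The lower bound for $p>4/3$. Here the barrier is lowered shortly before the horizon. Put
\[
\ell=\frac3{2a}\log B,\qquad\omega(u)=\frac2a\log(1+u).
\]
By scaling, there is $\delta_0>0$ such that $R_{B/2}\in[\sqrt B,2\sqrt B]$ with probability at least $2\delta_0$, for all $B\ge1$ and $R_0\in[1,2]$. Since $R_u\ge|\mathbf b_u|-2$, we can fix $\kappa\ge1$ such that, for all these starting points,
\begin{equation}\label{bes}
R_u>\omega(u)-\kappa\ \text{ for all }u\ge0\quad\text{with probability at least }1-\delta_0 .
\end{equation}
Define
\[
\underline z(s)=-\kappa-\big(\ell-\omega(B-s)\big)^+,\qquad\tau=B\wedge\inf\{s\mid Z_s\le\underline z(s)\}.
\]
The barrier $\underline z$ is nonincreasing. Take $B$ so large that $\underline z=-\kappa$ on $[0,3B/4]$ and $\ell\le\sqrt B/2$.

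We first bound $I_p(\tau)$. By \eqref{kill}, the interval $[0,3B/4]$ contributes at most $2\kappa\int_0^\infty e^{-a(y-\kappa)}dy$. Let $s\in[3B/4,B)$. On $\{\tau>s\}$, we have $Z>-\kappa$ on $[0,B/2]$ and $Z>\underline z(s)$ on $[B/2,s]$. The Markov property and \eqref{kill} give
\[
\tE[e^{-aZ_s};\tau>s]\lesssim B^{-1/2}\int_0^\infty e^{-a(y+\underline z(s))}\frac{4y}B\,dy\lesssim B^{-3/2}+(1+B-s)^{-2}.
\]
Integrating over $s$ yields $I_p(\tau)\lesssim1$.

Next, put $\hat Z_u=Z_{B-u}+\ell$ for $u\in[0,B/2]$. Let $F$ be the event that $Z>-\kappa$ on $[0,B/2]$, that $\hat Z_0\in[1,2]$, and that
\begin{equation}\label{rev}
\hat Z_u>(\omega(u)-\kappa)^+\ \text{ for all }u\le B/2,\qquad\hat Z_{B/2}\in[\sqrt B,2\sqrt B].
\end{equation}
On $F$ we have $\tau=B$ and $Z_{B/2}\in[\sqrt B/2,2\sqrt B]$. For $z$ in this interval, the density of $Z_{B/2}$ on survival above $-\kappa$ is
\[
k_{B/2}(\kappa,z+\kappa)=\frac{e^{-z^2/B}}{\sqrt{\pi B}}\Big(1-e^{-4\kappa(z+\kappa)/B}\Big)\gtrsim\frac1B .
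\]
Brownian motion is reversible with respect to Lebesgue measure. Hence $\tP(F)\gtrsim B^{-1}\int_1^2P(y)\,dy$, where $P(y)$ is the probability that a Brownian motion started at $y$ satisfies \eqref{rev}. The Bessel representation, the choice of $\delta_0$ and \eqref{bes} give $P(y)\ge\delta_0/(2\sqrt B)$. Thus $\tP(F)\gtrsim B^{-3/2}$.

Finally, by \eqref{tilt},
\[
1+I_2(\tau)=\E L_\tau^2\ge\E[L_B^2;F]\ge e^{cB}e^{b(\ell-2)}\,\tP(F)\gtrsim e^{cB}B^{-\gamma}.
\]
The right-hand side tends to infinity, so $I_2(\tau)\gtrsim e^{cB}B^{-\gamma}$ for large $B$.
\eof

This completes the proof of Theorem \ref{main}. The same constructions show what happens without a bound on the tradeoff.

\begin{corollary}
For every closed nonconvex cone $\Gamma$, every $n\ge m$ and every $M>0$, there is a market with $\underline v<xh_0+1/M$ and $\overline v>xh_0+M$.
\end{corollary}
\pf
If $n>m$ or $\bar\Gamma\ne\R^m$, use Lemma \ref{news}. Otherwise use \eqref{mix} with the stopping times of Lemma \ref{stop}. In both cases, first fix $\varepsilon$ small and then let $B\to\infty$.
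\eof

For instance, $m\ge2$ uncorrelated stocks can offer an arbitrarily large Sharpe ratio, while every strategy holding at most $m-1$ of them at a time has an arbitrarily small one. By Lemma \ref{det} and its proof, this cannot happen with deterministic coefficients, where $Y_0\ge\bar Y_0^{(m-1)/m}$.

\section{Concluding remarks}\label{concl}

We have determined the order of the minimax gap of the MMV game for every closed nonconvex cone, over Brownian markets with a fixed instantaneous covariance matrix and bounded tradeoff. Three questions remain open. (1) Does $\G(B)$, divided by its order in Theorem \ref{main}, converge as $B\to\infty$? (2) Is there an exact formula like \eqref{index} in case (ii)? (3) How large is the gap when prices jump, so that the MMV and MV values may differ?

\end{document}
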